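\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}
\usepackage{times}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
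\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\deff}{d_{\text{eff}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
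\newtheorem{prop}{Proposition}

\title{On the Optimal Number of Columns in\\ Approximate Kernel Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many kernel columns are needed to compute the regularized kernel canonical correlation to within $\epsilon$. For effective dimensionality $d$, the guarantees of Wang and of Musco and Musco for the Nystr\"om method require $\tO(d/\epsilon)$ columns. We show that $\tO(d/\epsilon^{8/11})$ columns suffice for every pair of kernels, and that $\tO(d/\epsilon^{2/3})$ suffice when the correlation is bounded away from zero. Our estimator corrects a coarse Nystr\"om solution with further columns, which are chosen using both views. It needs no singular value gap and no incoherence. We prove matching lower bounds against all adaptive algorithms, for every rate of spectral decay, and we show that without a correction no choice of landmarks improves on $d/\epsilon$.
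\end{abstract}

\section{Introduction}
\label{s:intro}

Kernel canonical correlation analysis (KCCA) measures the dependence between two views of a dataset by the largest correlation between a function of one view and a function of the other, each taken from a reproducing kernel Hilbert space. This number serves, for example, as a contrast function in independent component analysis \citep{BachJordan02}.

Let $\K_1,\K_2\in\bbR^{N\times N}$ be the positive semi-definite (PSD) kernel matrices of $N\ge2$ paired observations. Write $\HH=\I-\frac1N\1\1^\top$ and $\overline{\K}_v=\HH\K_v\HH$ for $v=1,2$. In the formulation of \citet{BachJordan02}, with regularization parameters $\lambda_1,\lambda_2>0$, the kernel canonical correlation is
\begin{gather}\label{e:rho}
\rho=\norm{\T},\qquad \T=\PP_1\PP_2,\qquad \PP_v=\overline{\K}_v(\overline{\K}_v+N\lambda_v\I)^{-1}.
\end{gather}
For large $N$ one can afford to evaluate only a few columns of each kernel. The Nystr\"om method \citep{WilliamsSeeger01} picks a set $S$ of landmarks and replaces $\K$ by $\LL=\K_{:,S}(\K_{S,S})^\dagger\K_{S,:}$. Doing so in both views gives the algorithm NKCCA, whose counterparts of \eqref{e:rho} we denote by $\tilde\rho$, $\tilde\T$ and $\tilde\PP_v$.

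The number of landmarks is governed by the effective dimensionality $\deff(\K,\gamma)=\tr\big(\K(\K+N\gamma\I)^{-1}\big)$. Put
\begin{gather*}
d(u)=2+\deff(\K_1,u\lambda_1)+\deff(\K_2,u\lambda_2),\qquad d=d(1).
\end{gather*}
The function $d(u)$ is nonincreasing and $u\,d(u)$ is nondecreasing, so $d(u)\le d/u$ for $u\le1$. \citet[Theorem~1]{Wang16} proved that $\calO(d(\epsilon)\log(N/\delta))$ landmarks, sampled by ridge leverage scores, give $\abs{\rho-\tilde\rho}\le\epsilon$ with probability $1-\delta$. \citet{MuscoMusco17} showed how to find such landmarks with $\tO(Nd(\epsilon))$ kernel evaluations. To our knowledge these are the best guarantees available, and \citet{Fernandez19} asked whether there is a matching lower bound.

\paragraph{Our contributions}
First, we give an algorithm that reaches the same accuracy with polynomially fewer columns. For any $\eta\in[\epsilon,\sqrt\epsilon]$, it estimates $\rho$ to within $\calO(\epsilon)$ from the two diagonals and
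\begin{gather}\label{e:main}
\tO\left(d(\eta)+\frac{\eta^2}{\epsilon^2}\sqrt{d\cdot d\big(\sqrt{\max\{\eta,\rho\}}\big)}\right)
\end{gather}
columns (Theorem~\ref{thm:upper}). The choice $\eta=\epsilon$ gives back $\tO(d(\epsilon))$, and larger $\eta$ gives the rates in Table~\ref{t:rates}. For the task of approximating $\rho$, this answers the question of \citet{Fernandez19} in the negative. Second, we show that NKCCA cannot attain these rates with any landmarks (Proposition~\ref{prop:nkcca}). Third, we prove that \eqref{e:main}, with its two terms balanced, is minimax optimal up to logarithmic factors among all algorithms that read columns (Theorem~\ref{thm:lower}).

\begin{table}[h]
\centering
\caption{Columns necessary and sufficient for error $\epsilon$ in the worst case, up to logarithmic factors ($0<\theta\le1$).}
\label{t:rates}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}\hline
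Assumption & NKCCA & Optimal algorithm (this paper)\\ \hline
none & $d\,\epsilon^{-1}$ & $d\,\epsilon^{-8/11}$\\ \hline
$\rho=\Omega(1)$ & $d\,\epsilon^{-1}$ & $d\,\epsilon^{-2/3}$\\ \hline
$d(u)\le d_0u^{-\theta}$ & $d_0\,\epsilon^{-\theta}$ & $d_0\,\epsilon^{-8\theta/(8+3\theta)}$\\ \hline
$d(u)\le d_0u^{-\theta}$ and $\rho=\Omega(1)$ & $d_0\,\epsilon^{-\theta}$ & $d_0\,\epsilon^{-2\theta/(2+\theta)}$\\ \hline
\end{tabular}
\end{table}

\section{Column selection with residual correction}
\label{s:algorithm}

\paragraph{Notations}
Matrices and vectors are set in bold, $\e_i$ is the $i$-th coordinate vector, and $\preceq$ is the PSD order. Singular values $\sigma_j(\cdot)$ are listed in decreasing order. The spectral, Frobenius and Schatten $q$-norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_{S_q}$; for vectors, $\norm{\cdot}$ and $\norm{\cdot}_1$ are the Euclidean and $\ell_1$ norms. The notation $\tO$ hides powers of $\log(N/(\epsilon\delta))$. An algorithm is given $\lambda_1,\lambda_2$ and the diagonals of $\K_1,\K_2$, and reads columns of these matrices adaptively.

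A \emph{sampling matrix with rates} $\pi_1,\dots,\pi_N>0$ is a diagonal matrix $\D$ with independent entries, where $\D_{ii}=1/q_i$ with probability $q_i=\min\{1,\pi_i\}$ and $\D_{ii}=0$ otherwise. Thus $\bXi=\D-\I$ has mean zero, and $\nu_i=\bbE\,\bXi_{ii}^2=1/q_i-1\le1/\pi_i$.

\medskip
The landmarks are supplied by the following result of \citet[Sec.~4]{MuscoMusco17}.

\begin{lem}\label{lem:nystrom}
Let $\K$ be PSD and $\gamma>0$. With probability at least $1-\delta$, recursive ridge leverage score sampling returns a Nystr\"om approximation with $\0\preceq\K-\LL\preceq N\gamma\I$, having read the diagonal and $\tO(1+\deff(\K,\gamma))$ columns.
\end{lem}

Their cost is stated in kernel evaluations. The count in columns holds because the recursion has logarithmic depth, and each level reads off-diagonal entries only in the $\tO(1+\deff(\K,\gamma))$ columns returned by the level below.

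We apply Lemma~\ref{lem:nystrom} to view $v$ with $\gamma=\eta\lambda_v$, and define
\begin{gather*}
\E_v=\frac{\K_v-\LL_v}{N\lambda_v},\qquad \G_v=\I-\tilde\PP_v,\qquad \W_v=\tilde\PP_v+\tfrac1N\1\1^\top,\\
\V_1=\G_1\tilde\PP_2,\qquad \V_2=\G_2\tilde\PP_1,\qquad \X_v=\E_v\V_v .
\end{gather*}
The matrices $\G_v,\W_v,\V_v$ are known and have norm at most $1$. The matrix $\X_v$ is the part of the residual of view $v$ that interacts with the other view. It is unknown, but \emph{its $i$-th row can be computed from the $i$-th column of $\K_v$}. The next lemma shows that $\X_1$ and $\X_2$ determine $\T$ up to second order.

\begin{lem}\label{lem:expansion}
Let $0<\eta\le1$, suppose $\0\preceq\E_v\preceq\eta\I$ for $v=1,2$, and put $r=\max\{\eta,\rho\}$. Then
\begin{enumerate}
\item[(a)] $\norm{\T-\tilde\T-(\I-\W_1)\X_1-\X_2^\top(\I-\W_2)}\le3\eta^2$;
\item[(b)] $\norm{\X_v}^2\le\min\{\eta^2,\ \eta(\rho+\eta^2)\}$ and $\norm{\X_1}_F^2+\norm{\X_2}_F^2\le\eta^2d$;
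\item[(c)] $\tr(\E_1+\E_2)\le2\eta\,d(\eta)$;
\item[(d)] $\norm{\tilde\T}_F\le\sqrt{8\rho r\,d(\sqrt r)}+2\eta\sqrt d$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For PSD matrices $\A,\B$ and $\G=(\I+\B)^{-1}$, the resolvent identity gives
\begin{align}
\A(\I+\A)^{-1}-\B(\I+\B)^{-1}&=\G(\A-\B)(\I+\A)^{-1}\nonumber\\
&=\G(\A-\B)\G-\G(\A-\B)(\I+\A)^{-1}(\A-\B)\G.\label{e:resolvent}
\end{align}
Take $\A=\overline\K_v/(N\lambda_v)$ and $\B=\HH\LL_v\HH/(N\lambda_v)\preceq\A$. Then $\bDelta_v=\PP_v-\tilde\PP_v$ satisfies
\begin{gather}\label{e:delta}
\0\preceq\bDelta_v\preceq\eta\I,\qquad \norm{\bDelta_v-\G_v\HH\E_v\HH\G_v}\le\eta^2.
\end{gather}
Substitute this into $\T=\tilde\T+\bDelta_1\tilde\PP_2+\tilde\PP_1\bDelta_2+\bDelta_1\bDelta_2$, and use $\G_v\HH=\I-\W_v$ and $\HH\V_v=\V_v$.

(b) The bound $\norm{\X_v}\le\eta$ is immediate. The Frobenius bound follows from $\norm{\tilde\PP_v}_F^2\le\tr\tilde\PP_v\le\tr\PP_v\le\deff(\K_v,\lambda_v)$. Next, \eqref{e:delta} and $\bDelta_1\preceq\PP_1$ give
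\begin{gather*}
\X_1^\top\X_1\preceq\eta\,\V_1^\top\E_1\V_1\preceq\eta\,(\tilde\PP_2\PP_1\tilde\PP_2+\eta^2\I).
\end{gather*}
Since $\tilde\PP_2^2\preceq\tilde\PP_2\preceq\PP_2$, we have $\norm{\tilde\PP_2\PP_1\tilde\PP_2}=\norm{\PP_1^{1/2}\tilde\PP_2^2\PP_1^{1/2}}\le\norm{\PP_1^{1/2}\PP_2\PP_1^{1/2}}$. This is the spectral radius of $\T$, which is at most $\rho$. View 2 is symmetric.

(c) Let $a_j=\sigma_j(\K_v)/(N\lambda_v)$. Then $\sigma_j(\E_v)\le\min\{\eta,a_j\}\le2\eta a_j/(a_j+\eta)$. Sum over $j$ and $v$.

(d) Let $u=\sqrt r$ and $k=d(u)$. In each view $ja_j/(a_j+u)\le k$. For $j\ge2k$ this forces $a_j\le u$, and hence $\sigma_j(\PP_v)\le a_j\le2uk/j$. So for $j\ge4k$,
\begin{gather*}
\sigma_j(\T)\le\sigma_{\lceil j/2\rceil}(\PP_1)\,\sigma_{\lceil j/2\rceil}(\PP_2)\le r(4k/j)^2 .
\end{gather*}
Also $\sigma_j(\T)\le r$ for all $j$. Comparison with an integral gives $\sum_j\sigma_j(\T)\le8kr$, so $\norm{\T}_F^2\le8\rho kr$. Finally, $\norm{\T-\tilde\T}_F=\norm{\bDelta_1\PP_2+\tilde\PP_1\bDelta_2}_F\le2\eta\sqrt d$.
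\end{proof}

To sample rows of $\X_v$ we need upper bounds on their norms. A pilot sample provides them, and a second sample removes the terms $\W_v\X_v$ from the expansion.

\begin{lem}\label{lem:pilot}
Assume the conditions of Lemma~\ref{lem:expansion}, and let $\epsilon\le\eta\le\sqrt\epsilon$. With probability at least $1-\delta$, one can compute from $\tO(d(\eta)+d\eta^2/\epsilon^2)$ further columns a positive vector $\w\in\bbR^N$ and a matrix $\C$ such that
\begin{enumerate}
\item[(a)] the $i$-th row and the $i$-th column of each $\X_v$ have squared norm at most $w_i$, and $\norm{\w}_1\le67\eta^2d$;
\item[(b)] $\F=\C+\X_1+\X_2^\top$ satisfies $\norm{\F-\T}\le5\epsilon$, and $\norm{\C}_F\le\norm{\tilde\T}_F+4\eta\sqrt d$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $l_i=(\W_1+\W_2)_{ii}>0$ and $l=\sum_il_i\le d$. Since $\0\preceq\tilde\PP_v\preceq\W_v\preceq\I$, we have
\begin{gather*}
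\norm{\W_v\e_i}^2\le l_i,\qquad \norm{\X_v\e_i}^2\le\eta^2l_i,\qquad
\norm{\e_i^\top\V_v}^2\le\big(\norm{\tilde\PP_1\e_i}+\norm{\tilde\PP_2\e_i}\big)^2\le2l_i .
\end{gather*}
Set $b=1+\tr(\E_1+\E_2)/(\eta l)$ and draw $\D$ with rates $bl_i$. By Lemma~\ref{lem:expansion}(c), forming $\E_v\D\V_v$ takes at most $bl\le3d(\eta)$ columns in expectation. For each $i$,
\begin{gather*}
\bbE\norm{\e_i^\top(\E_v\D\V_v-\X_v)}^2=\sum_j\nu_j(\E_v)_{ij}^2\norm{\e_j^\top\V_v}^2\le\frac2b(\E_v^2)_{ii}\le\frac{2\eta}{b}(\E_v)_{ii}.
\end{gather*}
By Markov's inequality, with probability at least $3/4$ the norm $\norm{\e_i^\top\E_v\D\V_v}$ is within the known quantity $z_{vi}=\sqrt{8\eta(\E_v)_{ii}/b}$ of $\norm{\e_i^\top\X_v}$. Let $y_{vi}$ be the median of this norm over $\calO(\log(N/\delta))$ independent draws. With probability $1-\delta/3$, all the medians are within $z_{vi}$ of their targets. Then $w_i=\eta^2l_i+\sum_v(y_{vi}+z_{vi})^2$ bounds the squared row and column norms, and
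\begin{gather*}
\norm{\w}_1\le\eta^2l+2\sum_v\norm{\X_v}_F^2+8\sum_{v,i}z_{vi}^2\le(1+2+64)\,\eta^2d .
\end{gather*}

(b) We use the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp12}. If $\Z_i$ are independent centered $n_1\times n_2$ matrices with $\norm{\Z_i}\le L$, and both $\sum_i\bbE\Z_i\Z_i^\top$ and $\sum_i\bbE\Z_i^\top\Z_i$ have norm at most $\sigma^2$, then
\begin{gather*}
\Pr\Big(\norm{\textstyle\sum_i\Z_i}\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Lt/3}\Big).
\end{gather*}
Let $b'$ be a large constant times $(\eta/\epsilon)^2\log(N/\delta)$, and draw a fresh $\D$ with rates $b'w_i/\eta^2$. These rates sum to at most $67b'd$. Define
\begin{gather*}
\C=\tilde\T-\W_1\D\X_1-(\W_2\D\X_2)^\top .
\end{gather*}
The matrix $\W_v\bXi\X_v$ is the sum of the terms $\Z_i=\bXi_{ii}(\W_v\e_i)(\e_i^\top\X_v)$, which vanish when $q_i=1$. Since $\norm{\W_v\e_i}^2\le w_i/\eta^2$ and $\norm{\e_i^\top\X_v}^2\le w_i$, we may take $L=\eta/b'$ and $\sigma^2=\eta^2/b'$. Viewing the $\Z_i$ instead as vectors of length $N^2$, we may take the same $L$ and $\sigma^2=\eta^2d/b'$. So with probability $1-\delta/3$, in both views,
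\begin{gather*}
\norm{\W_v\bXi\X_v}\le\epsilon,\qquad\norm{\W_v\bXi\X_v}_F\le\eta\sqrt d .
\end{gather*}
Both claims now follow from Lemma~\ref{lem:expansion}(a,b) and $\eta^2\le\epsilon$. A Chernoff bound controls the number of columns read.
\end{proof}

It remains to estimate $\norm{\F}$ from rows of $\X_1$ and $\X_2$. We do so through an unbiased estimate of a high Schatten power. Define the $N\times2N$ matrices
\begin{gather*}
\Y_1=[\C+\X_1,\ \I],\qquad\Y_2=[\I,\ \X_2],\qquad\dot\Y_1=[\X_1,\ \0],\qquad\dot\Y_2=[\0,\ \X_2].
\end{gather*}
Then $\F=\Y_1\Y_2^\top$, so $\norm{\F}_{S_{2p}}^{2p}=\tr\big((\Y_1^\top\Y_1\Y_2^\top\Y_2)^p\big)$. We use two unbiased estimators of $\Y_v^\top\Y_v$, the second of which has the known matrix $\Y_v-\dot\Y_v$ as a control variate:
\begin{align*}
\text{(plain)}\qquad\bGamma_v(\D)&=\Y_v^\top\D\Y_v,\\
\text{(cv)}\qquad\bGamma_v(\D)&=\Y_v^\top\D\Y_v-(\Y_v-\dot\Y_v)^\top(\D-\I)(\Y_v-\dot\Y_v).
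\end{align*}
Each needs only the columns of $\K_v$ selected by $\D$. The main technical step is the following lemma, proved in Appendix~\ref{a:product}.

\begin{lem}\label{lem:product}
Let $\F=\C+\X_1+\X_2^\top$, and let $x>0$ bound $\norm{\X_1}$ and $\norm{\X_2}$. Let $w_i>0$ bound the squared norms of the $i$-th row and column of each $\X_v$, and let $\omega_i>0$ do the same for $\F$. Fix $s>0$ and an integer $p\ge\log N$. Choose one of the two estimators, and let $\tau$ be the corresponding number
\begin{gather}\label{e:tau}
\tau_{\mathrm{plain}}=\norm{\bomega}_1,\qquad
\tau_{\mathrm{cv}}=\frac xs\sqrt{\norm{\w}_1\norm{\bomega}_1}+\Big(1+\frac{x^2}{s^2}\Big)\norm{\w}_1 .
\end{gather}
Set $m=1000\,p\tau/s^2$, draw $\D_1,\dots,\D_{2p}$ independently with rates $m\,(w_i/\norm{\w}_1+\omega_i/\norm{\bomega}_1)$, and let
\begin{gather}\label{e:Zhat}
\hat Z=\tr\big(\bGamma_1(\D_1)\,\bGamma_2(\D_2)\cdots\bGamma_1(\D_{2p-1})\,\bGamma_2(\D_{2p})\big).
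\end{gather}
Then, with $R=\max\{\norm{\F}_{S_{2p}},s\}$, we have with probability at least $3/4$
\begin{gather}\label{e:concentration}
\big\lvert\hat Z-\norm{\F}_{S_{2p}}^{2p}\big\rvert\le\tfrac12R^{2p}.
\end{gather}
\end{lem}

\paragraph{Remark}
The cost $\tau_{\mathrm{cv}}$ involves the geometric mean of $\norm{\w}_1$ and $\norm{\bomega}_1$. Controlling the sampling error in spectral norm, as in Lemma~\ref{lem:pilot}(b), costs the larger of two matrix variances. The trace in \eqref{e:Zhat} costs only their geometric mean, and this is the source of the square root in \eqref{e:main}.

\subsection{Approximation error of the corrected estimator}

Accuracy $\epsilon$ calls for a power $p$ of order $(\rho/\epsilon)\log N$. As $\rho$ is unknown, Algorithm~\ref{alg:main} tries decreasing guesses $s$.

\begin{algorithm}[h]
\caption{NKCCA with residual correction.}
\label{alg:main}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
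\begin{algorithmic}
\REQUIRE Column access to $\K_1,\K_2$; parameters $\lambda_1,\lambda_2,\epsilon,\eta,\delta$.
\STATE Compute $\LL_1,\LL_2$ by Lemma~\ref{lem:nystrom} with $\gamma=\eta\lambda_v$, then $\w$ and $\C$ by Lemma~\ref{lem:pilot}, each with failure probability $\delta/6$.
\STATE $\omega_i\leftarrow3\,(\norm{\C\e_i}^2+\norm{\e_i^\top\C}^2+2w_i)$ for $i=1,\dots,N$.
\FOR{$s=1,\frac12,\frac14,\dots$ as long as $s\ge\epsilon$}
\STATE $p\leftarrow\lceil(s/\epsilon)\log(2N)\rceil$,\quad $x\leftarrow\min\{\eta,\sqrt{12\eta s}\}$.
\STATE Choose the estimator with the smaller $\tau$ in \eqref{e:tau}.
\STATE $\hat Z\leftarrow$ the median of $\calO(\log(2/(\epsilon\delta)))$ independent copies of \eqref{e:Zhat}.
\STATE If $\hat Z\ge(2s)^{2p}$, return $\hat\rho=\hat Z^{1/(2p)}$.
\ENDFOR
\STATE Return $\hat\rho=0$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $\K_1,\K_2$ be any PSD matrices, let $0<\epsilon\le\eta\le\sqrt\epsilon$, and let $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat\rho$ with $\abs{\hat\rho-\rho}\le11\epsilon$, and the number of columns it reads is
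\begin{gather*}
M=\tO\left(d(\eta)+\frac{\eta^2}{\epsilon^2}\sqrt{d\cdot d\big(\sqrt{\max\{\eta,\rho\}}\big)}\right).
\end{gather*}
\end{thm}

\begin{proof}
Condition on the conclusions of Lemmas~\ref{lem:nystrom} and~\ref{lem:pilot}, which hold with probability at least $1-\delta/2$. Write $\varrho=\norm{\F}$, so that $\abs{\varrho-\rho}\le5\epsilon$. By construction, $\omega_i$ bounds the squared norms of row $i$ and column $i$ of $\F$.

\textbf{Step I: accuracy.} We show by induction that $\varrho\le6s$ at the start of every round that is executed. For $s=1$ this holds because $\varrho\le1+5\epsilon$. Whenever it holds, $\rho\le11s$, and so $\norm{\X_v}\le x$ by Lemma~\ref{lem:expansion}(b) and $\eta^2\le\epsilon\le s$. Thus Lemma~\ref{lem:product} applies. There are at most $1/\epsilon$ rounds, and in each the median violates \eqref{e:concentration} with probability at most $\epsilon\delta/4$. We exclude these events. Let $Z=\norm{\F}_{S_{2p}}^{2p}$, which lies in $[\varrho^{2p},N\varrho^{2p}]$.

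Suppose the round does not return. Then either $\norm{\F}_{S_{2p}}\le s$, or \eqref{e:concentration} gives $Z\le2\hat Z<2(2s)^{2p}$. In both cases $\varrho\le3s$, which continues the induction. If no round returns, the last one has $s<2\epsilon$, so $\abs{\hat\rho-\varrho}=\varrho\le6\epsilon$.

Suppose the round returns. Then $\frac32R^{2p}\ge\hat Z\ge(2s)^{2p}$, so $R>s$ and $R^{2p}=Z$. Hence $\hat Z/\varrho^{2p}\in[\frac12,2N]$, and
\begin{gather*}
\abs{\log(\hat\rho/\varrho)}\le\frac{\log(2N)}{2p}\le\frac{\epsilon}{2s}\le\frac12 .
\end{gather*}
This gives $\abs{\hat\rho-\varrho}\le\varrho\epsilon/s\le6\epsilon$. In every case, $\abs{\hat\rho-\rho}\le11\epsilon$.

\textbf{Step II: number of columns.} One copy of \eqref{e:Zhat} reads at most $4pm=\calO(\tau\epsilon^{-2}\log^2N)$ columns in expectation. Let $r=\max\{\eta,\rho\}$ and $h=\sqrt{d(\sqrt r)/d}\ge1$. We claim that $\tau=\calO(\eta^2dh)$ in every round. Lemma~\ref{lem:expansion}(d), Lemma~\ref{lem:pilot} and $\rho\le11s$ give
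\begin{gather*}
\norm{\w}_1=\calO(\eta^2d),\qquad\norm{\bomega}_1=\calO\big(\eta^2d+s\max\{s,\eta\}\,dh^2\big).
\end{gather*}
If $s\ge\eta$, then $x=\eta$ and $\norm{\bomega}_1=\calO(s^2dh^2)$, so $\tau_{\mathrm{cv}}=\calO(\eta^2dh)$. If $s=\eta/t$ with $t>1$, then $x/s\le\sqrt{12t}$, so
\begin{gather*}
\tau_{\mathrm{plain}}=\calO\big(\eta^2d\,(1+h^2/t)\big),\qquad
\tau_{\mathrm{cv}}=\calO\big(\eta^2d\,(\sqrt{t+h^2}+t)\big).
\end{gather*}
The first bound proves the claim when $t\ge h$, and the second when $t\le h$. By a Chernoff bound, the loop reads $\tO(dh\eta^2/\epsilon^2)$ columns except with probability $\delta/4$. Adding the columns of Lemmas~\ref{lem:nystrom} and~\ref{lem:pilot} completes the proof.
\end{proof}

\begin{cor}\label{cor:rates}
Suppose $d(u)\le d_0u^{-\theta}$ on $(0,1]$ for some $\theta\in(0,1]$, as is always true with $d_0=d$ and $\theta=1$. Then $\tO(d_0\,\epsilon^{-8\theta/(8+3\theta)})$ columns suffice to estimate $\rho$ to within $\epsilon\in(0,1)$ with probability $1-\delta$. If $\rho$ is at least a positive constant, then $\tO(d_0\,\epsilon^{-2\theta/(2+\theta)})$ columns suffice.
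\end{cor}

\begin{proof}
The bound of Theorem~\ref{thm:upper} is $\tO\big(d_0\eta^{-\theta}+d_0(\eta/\epsilon)^2\max\{\eta,\rho\}^{-\theta/4}\big)$. Take $\eta=\epsilon^{8/(8+3\theta)}$ in the first case and $\eta=\epsilon^{2/(2+\theta)}$ in the second, and then replace $\epsilon$ by $\epsilon/11$.
\end{proof}

\paragraph{Remarks}
1. The sampling rates depend on both views, through $\X_v$ and $\C$. \citet{Wang16} suggested that sampling informed by the other view might improve accuracy. It does, provided that the extra columns are used for a correction; Proposition~\ref{prop:nkcca} shows that using them as landmarks is not enough.

2. No $N\times N$ matrix has to be formed. Let $\mathcal S$ be the span of $\1$, the ranges of $\tilde\PP_1$ and $\tilde\PP_2$, and the sampled coordinate vectors, so that $\dim\mathcal S=\calO(M)$. Each $\bGamma_v(\D)$ preserves $\mathcal S\oplus\mathcal S$, and $\bGamma_1(\D)\bGamma_2(\D')$ vanishes on its orthogonal complement. Working in a basis of $\mathcal S$ takes $\tO(NM^2+(N+M^3)/\epsilon)$ arithmetic operations.

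\subsection{Lower bounds}

Call $\bar d:(0,1]\to[50,\infty)$ a \emph{profile} if $\bar d(u)$ is nonincreasing and $u\,\bar d(u)$ is nondecreasing. Equivalently,
\begin{gather}\label{e:profile}
\bar d(a)\min\{1,a/u\}\le\bar d(u)\qquad\text{for all }a,u\in(0,1].
\end{gather}
Let $\calK(\bar d,\rho_0)$ be the set of instances with $\rho\ge\rho_0$ and $d(u)\le\bar d(u)$ on $(0,1]$.

We describe an instance by two PSD matrices $\A_1,\A_2$. Its kernels are $\K_v=N\lambda_v\,\A_v\otimes\z\z^\top$, where $\z$ is a balanced sign vector of any even length, scaled to unit norm. In particular $N$ can be arbitrarily large. Centering does not change these kernels, and a column of $\K_v$ carries the same information as a column of $\A_v$. With $f(a)=a/(1+a)$, we have $\rho=\norm{f(\A_1)f(\A_2)}$. An eigenvalue $a$ of $\A_v$ contributes at most $\min\{1,a/u\}$ to $d(u)$.

We first show that the bound of \citet{Wang16} is tight for NKCCA itself, apart from its logarithm.

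\begin{prop}\label{prop:nkcca}
For every profile $\bar d$ and $\eta\in(0,1/8]$, there is an instance in $\calK(\bar d,1/4)$ on which every choice of at most $\bar d(\eta)/5$ landmarks in view 1 gives $\rho-\tilde\rho\ge\eta/20$.
\end{prop}

\begin{proof}
Let $n=\lfloor\bar d(\eta)/2\rfloor$, $\vv=\1/\sqrt n\in\bbR^n$, $\A_1=\vv\vv^\top+\eta\I$ and $\A_2=\vv\vv^\top$. By \eqref{e:profile}, $d(u)\le4+\bar d(u)/2\le\bar d(u)$. Also $\rho=f(1+\eta)/2\ge1/4$. The landmarks correspond to a set $S$ of columns of $\A_1$ with $q=\abs{S}/n\le1/2$. The nonzero eigenvalues of the Nystr\"om approximation of $\A_1$ are those of $((\A_1)_{S,S})^{-1}(\A_1^2)_{S,S}$. Each of them equals $\eta$ or
\begin{gather*}
\frac{\eta^2+(1+2\eta)q}{\eta+q}=1+\eta-\frac{\eta(1-q)}{\eta+q}\le1+\frac\eta2 .
\end{gather*}
Hence $\tilde\rho\le\norm{\tilde\PP_1}\norm{\tilde\PP_2}\le f(1+\eta/2)/2$. The claim follows since $f'\ge1/5$ on $[1,9/8]$.
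\end{proof}

For general algorithms, fix $\rho_0\in[0,1/8]$ and $\eta\in(0,1/8]$, and define
\begin{gather*}
r=\max\{\eta,\rho_0\},\qquad
\epsilon_*=\eta\;\frac{\big(\bar d(1)\,\bar d(\sqrt r)\big)^{1/4}}{\bar d(\eta)^{1/2}}\ \in\ [\eta^{3/2},\eta].
\end{gather*}
By Theorem~\ref{thm:upper}, $\tO(\bar d(\eta))$ columns give error $11\epsilon_*$ throughout $\calK(\bar d,\rho_0)$. The next theorem shows that this cannot be improved beyond logarithmic factors.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every profile $\bar d$ and all $\rho_0,\eta$ as above, no adaptive randomized algorithm reading at most $c\,\bar d(\eta)$ columns estimates $\rho$ to within $c\,\epsilon_*/\log\bar d(\eta)$ with probability at least $2/3$ on every instance in $\calK(\bar d,\rho_0)$.
\end{thm}

\begin{proof}
We arrange for $k+1$ singular values of $\T$ to be nearly equal. A hidden vector $\bmu\in\bbR^k$ then raises $\rho$ in proportion to $\norm{\bmu}$, while a random $\bmu$ of norm about $k^{1/4}$ cannot be detected.

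\textbf{Step I: the instances.} Set $s=2r\le1/4$, $\Lambda=\log\bar d(\eta)$, and
\begin{gather*}
k=\lceil\bar d(\sqrt r)/\bar d(1)\rceil,\qquad n=2\lceil\bar d(\eta)/\bar d(1)\rceil,\qquad J=\lfloor\bar d(1)/50\rfloor .
\end{gather*}
Then $k\le n/2$, $n\le4\bar d(\eta)/\bar d(1)\le4/\eta$, and $\bar d(\eta)/50\le nJ\le\bar d(\eta)$.

By the theorem of \citet{Kashin77}, there is an absolute constant $c_0\in(0,1]$ such that, for every even $n$, some subspace of $\bbR^n$ of dimension $n/2$ satisfies $\norm{\y}_1\ge c_0\sqrt n\norm{\y}$ for all its vectors $\y$. Let $\U_0\in\bbR^{n\times k}$ have orthonormal columns in this subspace, and let $c_1=c_0^2/4$. If $\abs{S}\le c_1n$ and $\y$ is in the subspace, then $\norm{\y_S}_1\le\frac{c_0}{2}\sqrt n\norm{\y}$, and therefore $\norm{\y_{S^c}}^2\ge c_1\norm{\y}^2$. So the submatrix $\U_S$ formed by the rows of $\U_0$ in $S$ satisfies
\begin{gather}\label{e:kashin}
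\norm{\U_S}^2\le1-c_1\qquad\text{whenever }\abs{S}\le c_1n .
\end{gather}

An instance is a direct sum of $J$ blocks, each acting on $\bbR^n\oplus\bbR^n$. Let $\zeta=c_2\eta/\Lambda$, where $c_2\le1$ is a small constant fixed below, and let $\kappa=\zeta/\sqrt n$. Put $b=\sqrt s$. By the intermediate value theorem there is $a\in[s,2s]$ with
\begin{gather}\label{e:tuning}
a^2+(1-a)^2\kappa^2\frac{n-k}{(1+\eta)^2}=4s^2 .
\end{gather}
Let $\vv=[\1/\sqrt n;\,\0]$ and $\U=[\0;\,\U_0]$. Define the symmetric matrix $\B$ by letting $f(\B)$ have eigenvalue $a$ on $\vv$, eigenvalue $b$ on the range of $\U$, and eigenvalue $f(\eta)$ on the remaining space. Since $\eta\le a,b\le1/2$, we have $\B\succeq\eta\I$. The block with parameter $\bxi\in\bbR^n$ is given by
\begin{gather*}
\A_1=\B+\E,\qquad
\E=\zeta\begin{bmatrix}\0&\diag(\bxi)\\ \diag(\bxi)&\0\end{bmatrix},\qquad
f(\A_2)=\tfrac12\vv\vv^\top+b\,\U\U^\top .
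\end{gather*}
Independently in each block, take $\bxi=\bxi_\perp+\U_0\bmu$ with $\bxi_\perp\sim\calN(\0,\I-\U_0\U_0^\top)$. Under the \emph{null} distribution, $\bmu=\0$ in every block. Under the \emph{alternative}, one block, specified in Step III, instead has an independent $\bmu\sim\calN(\0,t\I)$ with $t=c_1/(10\sqrt k)$.

By the Gaussian and chi-square tail bounds and $nJ\le\bar d(\eta)$, there are absolute constants $C_0\ge1\ge c_3>0$, independent of $c_2$, such that the following \emph{good event} has probability at least $0.98$ under either distribution. In every block,
\begin{gather*}
\max_i\xi_i^2\le C_0\Lambda,\qquad\big\lvert\norm{\bxi_\perp}^2-(n-k)\big\rvert\le C_0\Lambda\sqrt n,
\end{gather*}
and, under the alternative, $\norm{\bmu}\ge c_3k^{1/4}$ in the special block. Fix $c_2=c_3/(200C_0)$ and set
\begin{gather*}
\delta_0=C_0c_2\kappa,\qquad\Delta=c_3\kappa k^{1/4}/100 .
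\end{gather*}
Then $2\delta_0\le\Delta\le s/100$ and $\Delta\ge(c_2c_3/200)\,\epsilon_*/\Lambda$.

On the good event, $\norm{\E}^2\le C_0\Lambda\zeta^2\le\min\{\eta^2,\delta_0\}$, where we used $\eta\sqrt n\le1$. So $\0\preceq\A_1\preceq\B+\eta\I$. Apart from the top eigenvalue of each view, the two views of a block together have $2k$ eigenvalues bounded by $4\sqrt r$, and at most $2n$ other nonzero eigenvalues, bounded by $2\eta$. By \eqref{e:profile},
\begin{gather*}
d(u)\le2+J\big(2+8k\min\{1,\sqrt r/u\}+4n\min\{1,\eta/u\}\big)\le2+34J\,\frac{\bar d(u)}{\bar d(1)}\le\bar d(u).
\end{gather*}

\textbf{Step II: the correlations differ.} Work in one block, on the good event. Let $\G=\I-f(\B)$ and $\PP'=f(\B)+\G\E\G$. By \eqref{e:resolvent}, the correlation of the block is within $\delta_0$ of $\rho'=\norm{\PP'f(\A_2)}$. The number $\rho'^2$ is the top eigenvalue of the Gram matrix of $[\frac12\PP'\vv,\ b\PP'\U]$, where
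\begin{gather*}
\PP'\vv=a\vv+(1-a)\kappa\Big[\0;\ \frac{\bxi_\perp}{1+\eta}+(1-b)\U_0\bmu\Big],\qquad
\PP'\U=b\U+\G\E\G\U .
\end{gather*}
The columns of $\G\E\G\U$ are supported on the first $n$ coordinates, so they are orthogonal to those of $\U$. Using \eqref{e:tuning}, the three blocks of the Gram matrix are
\begin{align*}
\tfrac14\norm{\PP'\vv}^2&=s^2+\frac{(1-a)^2\kappa^2}{4}\left(\frac{\norm{\bxi_\perp}^2-(n-k)}{(1+\eta)^2}+(1-b)^2\norm{\bmu}^2\right),\\
b^2\U^\top\PP'^2\U&=s^2\I+s\,(\G\E\G\U)^\top(\G\E\G\U),\\
\tfrac b2\U^\top\PP'^2\vv&=\tfrac b2(a+b)(1-a)(1-b)\,\kappa\bmu .
\end{align*}
Note that $\kappa^2C_0\Lambda\sqrt n=\eta\delta_0\le s\delta_0$. If $\bmu=\0$, it follows that $\abs{\rho'^2-s^2}\le s\delta_0$, so $\abs{\rho'-s}\le\delta_0$. In the special block, the test vector $[1;\,\bmu/\norm{\bmu}]/\sqrt2$ gives
\begin{gather*}
\rho'^2\ge s^2-s\delta_0+s\kappa\norm{\bmu}/8\ge s^2+12s\Delta\ge(s+5\Delta)^2 .
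\end{gather*}
The correlation of a direct sum is the largest correlation of its blocks. So on the good event, $\abs{\rho-s}\le\Delta$ under the null and $\rho\ge s+4\Delta$ under the alternative. In both cases $\rho\ge\rho_0$, and the instance belongs to $\calK(\bar d,\rho_0)$.

\textbf{Step III: the observations are close in distribution.} Suppose an algorithm reads at most $c_1nJ/20$ columns, and has error at most $\Delta$ with probability at least $2/3$ on the class. Extend it arbitrarily, with the same budget, to inputs outside the class. The diagonals do not depend on $\bxi$, and a column depends on at most one coordinate of one $\bxi$. We may therefore assume that the algorithm reads distinct coordinates directly.

Under the null, some block receives at most $c_1n/20$ queries in expectation. Make it the special block, and abort the algorithm just before it exceeds $c_1n$ queries there. Consider the event that the algorithm is not aborted and outputs at most $s+2\Delta$. By Step II and Markov's inequality, this event has probability at least $2/3-0.02-0.05$ under the null, and at most $1/3+0.02$ under the alternative. These numbers differ by more than $0.24$. We obtain a contradiction by bounding the total variation distance by $0.05$.

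Condition on the algorithm's random choices and on the other blocks. Let $S$ be the adaptively chosen set of coordinates read in the special block, and put
\begin{gather*}
\bSigma_S=\I-\U_S\U_S^\top,\qquad\g=\U_S^\top\bSigma_S^{-1}\bxi_S,\qquad\Q=\U_S^\top\bSigma_S^{-1}\U_S .
\end{gather*}
By \eqref{e:kashin}, $\bSigma_S\succeq c_1\I$ and $\0\preceq\Q\preceq\I/c_1$. For fixed $\bmu$, the density of the observations is that of $\calN(\U_S\bmu,\bSigma_S)$, times the indicator that the query rule produces this sequence of indices. The indicator does not involve $\bmu$. So the likelihood ratio with respect to the null is $\exp(\bmu^\top\g-\frac12\bmu^\top\Q\bmu)$.

Write $\bbE_0$ for expectation under the null. The ratio has $\bbE_0$-mean $1$ for every $\bmu$. Differentiating twice at $\bmu=\0$, which is justified by $\norm{\g}\le\norm{\bxi}/c_1$, gives $\bbE_0\norm{\g}^2=\bbE_0\tr\Q$. Averaging the ratio over $\bmu\sim\calN(\0,t\I)$ gives
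\begin{gather*}
\mathcal L=\det(\I+t\Q)^{-1/2}\exp\big(\tfrac t2\,\g^\top(\I+t\Q)^{-1}\g\big).
\end{gather*}
The Kullback--Leibler divergence is therefore
\begin{gather*}
\bbE_0[-\log\mathcal L]\le\frac t2\,\bbE_0\tr\Q-\frac t2\Big(1-\frac{t}{c_1}\Big)\bbE_0\norm{\g}^2
=\frac{t^2}{2c_1}\,\bbE_0\tr\Q\le\frac{t^2k}{2c_1^2}=\frac1{200}.
\end{gather*}
Pinsker's inequality bounds the total variation distance by $0.05$. This proves the theorem with $c=\min\{c_1/1000,\ c_2c_3/200\}$.
\end{proof}

\paragraph{Remark}
For $\bar d(u)=d_0u^{-\theta}$ with $d_0\ge50$, we have $\epsilon_*=\eta^{1+3\theta/8}$ if $\rho_0=0$, and $\epsilon_*=\rho_0^{-\theta/8}\eta^{1+\theta/2}$ if $\rho_0\ge\eta$. Solving for $\bar d(\eta)$ shows that both rates in Corollary~\ref{cor:rates} are optimal up to logarithmic factors.

\section{Related work}
\label{s:related}

The closest work is that of \citet{Wang16}, who brought the ridge leverage scores of \citet{AlaouiMahoney15} to KCCA and bounded the error of each view by a resolvent identity. Our Lemma~\ref{lem:expansion}(a) carries that expansion one order further. \citet{MuscoMusco17} made the sampling efficient, and \citet{Epperly26} recently gave a spectral norm guarantee for randomly pivoted Cholesky in terms of the effective dimensionality. Proposition~\ref{prop:nkcca} applies to all such rules for choosing landmarks. Other approaches to large-scale CCA use random features \citep{LopezPaz14} or subsample the data pairs \citep{Avron13}. For kernel ridge regression, \citet{Fernandez19} proved that $\Omega(N\deff/\epsilon)$ kernel evaluations are needed to approximate the coefficient vector to relative error $\epsilon$.

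Computing a coarse approximation and sampling its residual is a classical idea in Monte Carlo integration \citep{Bakhvalov59}. It underlies the trace estimator Hutch++ \citep{Meyer21} and its Nystr\"om variant \citep{Persson22}, and \citet{EvansNair20} use a Nystr\"om control variate for Gaussian processes. In our setting the target is a largest singular value with no gap, so a bound on the variance of a single linear functional is not enough.

Unbiased estimators of Schatten powers built from independent samples are due to \citet{LiNguyenWoodruff14} and \citet{KongValiant17}. The idea that the norm of an expected tensor square is bounded by a geometric mean of row and column variances comes from the theory of the operator Hilbert space \citep{Pisier96}; Appendix~\ref{a:product} proves the elementary version that we need. The same geometric mean appears in the minimax rate for even Schatten norms of a matrix observed in Gaussian noise \citep{ThepautVerzelen21}. The threshold $k^{1/4}$ in Theorem~\ref{thm:lower} is the classical detection rate for a Gaussian mean \citep{IngsterSuslina03}.

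\section{Conclusions}
\label{s:conclusion}

Correcting a coarse Nystr\"om solution lowers the number of columns needed for the kernel canonical correlation from $\tO(d/\epsilon)$ to $\tO(d/\epsilon^{8/11})$, and the exponent $8/11$ is optimal. More generally, Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to logarithmic factors for every profile and every lower bound $\rho_0\le1/8$ on the correlation.

Like Theorem~1 of \citet{Wang16}, our guarantee concerns the value $\rho$. It does not sharpen the bounds on the out-of-sample mapping in that paper. We have not optimized the constants or logarithmic factors, and we have not evaluated the algorithm empirically. Finally, our lower bound counts whole columns. An algorithm that reads individual entries may need fewer kernel evaluations, and we leave the optimal count in that model open.

\appendix

\section{Proof of Lemma~\ref{lem:product}}
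\label{a:product}

\begin{proof}
We show that $\hat Z$ has mean $\norm{\F}_{S_{2p}}^{2p}$ and variance at most $R^{4p}/16$. Chebyshev's inequality then gives \eqref{e:concentration}.

\textbf{Step I: two norm bounds.} Let $\bS=\sum_i\sqrt{\nu_i}\,\e_i(\e_i\otimes\e_i)^\top\in\bbR^{N\times N^2}$. The diagonal entries of $\bXi$ are independent and centered, so
\begin{gather}\label{e:tensor}
\bbE[\bXi\otimes\bXi]=\bS^\top\bS .
\end{gather}
Suppose $\A\in\bbR^{N\times N}$ satisfies $\nu_i\norm{\e_i^\top\A}^2\le\psi^2$ and $\nu_i\norm{\A\e_i}^2\le\psi^2$ for all $i$. We claim that
\begin{gather}\label{e:links}
\norm{\bS(\A\otimes\A)}\le\psi\norm{\A},\qquad
\norm{(\A\otimes\A)\bS^\top}\le\psi\norm{\A},\qquad
\norm{\bS(\A\otimes\A)\bS^\top}\le\psi^2 .
\end{gather}
Let $\mathbf a_i^\top$ be row $i$ of $\A$. Applying $\bS(\A\otimes\A)$ to a vectorized matrix $\Z$ gives a vector with squared norm
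\begin{gather*}
\sum_i\nu_i(\mathbf a_i^\top\Z\mathbf a_i)^2\le\psi^2\sum_i\norm{\Z\mathbf a_i}^2\le\psi^2\norm{\A}^2\norm{\Z}_F^2 .
\end{gather*}
This proves the first bound, and the second follows by transposition. The third matrix has entries $\sqrt{\nu_i\nu_j}\,\A_{ij}^2$. For unit vectors $\y,\z$, the Cauchy--Schwarz inequality gives
\begin{gather*}
\sum_{i,j}y_iz_j\sqrt{\nu_i\nu_j}\,\A_{ij}^2\le\Big(\sum_{i,j}y_i^2\nu_i\A_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}z_j^2\nu_j\A_{ij}^2\Big)^{1/2}\le\psi^2 .
\end{gather*}
By the choice of rates, \eqref{e:links} holds for $\F$ and its transpose with $\psi=\phi:=\sqrt{\norm{\bomega}_1/m}$. It holds for $\X_1$, $\X_2$ and their transposes with $\psi=\chi:=\sqrt{\norm{\w}_1/m}$.

\textbf{Step II: an orthogonal expansion.} The noise $\bGamma_v(\D)-\Y_v^\top\Y_v$ equals
\begin{gather}\label{e:noise}
\Y_v^\top\bXi\Y_v\quad\text{(plain)},\qquad\quad
\Y_v^\top\bXi\dot\Y_v+\dot\Y_v^\top\bXi\Y_v-\dot\Y_v^\top\bXi\dot\Y_v\quad\text{(cv)}.
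\end{gather}
Write $\hat Z=\sum_{\calA\subseteq\{1,\dots,2p\}}Z_\calA$, where $Z_\calA$ takes the noise at the positions in $\calA$ and the mean at the others. Then $Z_\emptyset=\norm{\F}_{S_{2p}}^{2p}$. The matrices $\bXi_t=\D_t-\I$ are independent and centered, so the other $Z_\calA$ have mean zero and are pairwise uncorrelated.

Fix $\calA$ with $\abs{\calA}=j\ge1$. By \eqref{e:noise}, $Z_\calA$ is a signed sum of at most $3^j$ terms of the form
\begin{gather*}
z=\tr\prod_{t=1}^{2p}\Q_t^\top\bTheta_t\Q_t'=\tr\prod_{t=1}^{2p}\bTheta_t\F_t,\qquad\F_t=\Q_t'\Q_{t+1}^\top,
\end{gather*}
with indices taken cyclically. Here $\bTheta_t=\bXi_t$ for $t\in\calA$, and $\bTheta_t=\I$ otherwise. Each of $\Q_t,\Q_t'$ is $\Y_v$ or $\dot\Y_v$, where $v$ is the view at position $t$, and dots occur only when $t\in\calA$. Since the views alternate, each $\F_t$ is one of the following matrices or its transpose:
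\begin{gather*}
\Y_1\Y_2^\top=\F,\qquad\dot\Y_1\Y_2^\top=\X_1,\qquad\Y_1\dot\Y_2^\top=\X_2^\top,\qquad\dot\Y_1\dot\Y_2^\top=\0 .
\end{gather*}
Let $\bS_t=\bS$ for $t\in\calA$, and let $\bS_t$ be the identity on $\bbR^{N^2}$ otherwise. The identity $(\tr\A)^2=\tr(\A\otimes\A)$, independence and \eqref{e:tensor} give
\begin{gather}\label{e:second}
\bbE z^2=\tr\prod_{t=1}^{2p}\M_t,\qquad\M_t=\bS_t(\F_t\otimes\F_t)\bS_{t+1}^\top .
\end{gather}

\textbf{Step III: summing the terms.} For the plain estimator put $\alpha=\phi/s$. For the cv estimator put $\alpha=\phi/s+\chi/x$ and $\beta=x\chi/s^2$. Give each factor $\Q_t,\Q_t'$ a weight: $1$ if $t\notin\calA$, $\alpha$ if $t\in\calA$ and the factor has no dot, and $\beta$ if it has a dot. By \eqref{e:tau}, $\tau/(ms^2)$ equals $\alpha^2$ in the plain case and $\alpha\beta+\beta^2$ in the cv case. Every cv term in \eqref{e:noise} has a dot. So in both cases the two weights at a position in $\calA$ have product at most $\tau/(ms^2)=1/(1000p)$.

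If neither $t$ nor $t+1$ is in $\calA$, then $\norm{\M_t}_{S_{2p}}=\norm{\F}_{S_{2p}}^2\le R^2$. Otherwise, either $\Q_t'$ and $\Q_{t+1}$ both have dots and $\M_t=\0$, or \eqref{e:links} bounds $\norm{\M_t}$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}\hline
 & exactly one of $t,t+1$ in $\calA$ & both in $\calA$\\ \hline
no dot in $\F_t$ & $\phi\norm{\F}\le R^2\alpha$ & $\phi^2\le R^2\alpha^2$\\ \hline
one dot in $\F_t$ & $\chi x\le R^2\beta$ & $\chi^2\le R^2\alpha\beta$\\ \hline
\end{tabular}
\end{center}
In each case $\norm{\M_t}$ is at most $R^2$ times the product of the weights of $\Q_t'$ and $\Q_{t+1}$. There are at most $2j$ such indices $t$. For each of them $\M_t$ has rank at most $N$, so $\norm{\M_t}_{S_{2p}}\le N^{1/(2p)}\norm{\M_t}\le\sqrt e\,\norm{\M_t}$.

Each weight is used exactly once. H\"older's inequality for Schatten norms, applied to the $2p$ factors in \eqref{e:second}, therefore gives $\bbE z^2\le R^{4p}\big(e/(1000p)\big)^j$. Hence
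\begin{gather*}
\bbE Z_\calA^2\le R^{4p}\Big(\frac{9e}{1000p}\Big)^j\le\frac{R^{4p}}{(40p)^j}.
\end{gather*}
Summing over nonempty $\calA$,
\begin{gather*}
\operatorname{Var}\hat Z\le R^{4p}\left(\Big(1+\frac1{40p}\Big)^{2p}-1\right)\le(e^{1/20}-1)\,R^{4p}<\frac{R^{4p}}{16}.\qedhere
\end{gather*}
\end{proof}

\end{document}
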